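# Convergent Delay Schedules for Asynchronous Block-Iterative Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which solutions of the almost linear equation $Ax=F(x)$ can be made attracting for an asynchronous block iteration by the choice of delays alone. The delays are bounded but otherwise free, so old values may be reused out of order. Outside an explicit arithmetic class of Jacobians, in which the criterion can fail, the linearized iteration has a convergent schedule if and only if 1 is not an eigenvalue and every irreducible factor that is monotone or unbranched has spectral radius below 1. The other factors may be arbitrarily unstable. The proof combines invariant convex bodies with a counting argument. For the load-flow equation of a connected network with nonzero self-admittances, split into at least two nonsingular blocks, and for almost every power injection, one periodic schedule makes all solutions locally exponentially stable at once. The schedule depends on the data, and no bound on its delays is obtained.

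## 1. INTRODUCTION

The theory of asynchronous iterations is mostly concerned with convergence under every pattern of delays. For a point iteration with matrix $B$, this holds exactly when $\rho(|B|)<1$ (Chazan and Miranker, 1969). Contraction conditions extend the sufficiency to block and nonlinear iterations (Frommer and Szyld, 2000). Bhaya, Kaszkurewicz, and Mota (1991) gave such a condition for almost linear equations and applied it to load flow. They also reported a run in which the asynchronous method converged and the synchronous one did not, and called for research on the difference.

In this paper we take up a question suggested by that observation: *which solutions attract under some pattern of delays?* The related results that we know fall into three groups:

(a) examples and sufficient conditions showing that asynchronous updating can cure divergence (Asarin et al., 1992; Wolfson-Pou and Chow, 2019);

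(b) mean-square criteria and numerical studies for prescribed random schedules (Teke and Vaidyanathan, 2019; Lale et al., 2020);

(c) stability regions for iterations that average past values (Epperlein and Wirth, 2026).

None of these decides whether a convergent schedule exists. Averaging, in particular, cannot overcome a real eigenvalue greater than 1. For load flow, fixed-point convergence theorems concern a region containing a single operating point (Bernstein et al., 2018; Cui and Sun, 2019).

In Section 2 we give a necessary and sufficient condition for the existence of a convergent bounded-delay schedule, valid for any block sizes under an arithmetic hypothesis that cannot be dropped. The main tool is a density theorem, proved in Appendix B. Its closest precedent is the study of sets of numbers closed under $(x,y)\mapsto(1-\lambda)x+\lambda y$, which can be discrete only if $\lambda$ is an algebraic integer (Pinch, 1985; Fenner, Green, and Homer, 2018). In our setting the coefficients do not commute and do not sum to the identity, and the set has to approach the origin.

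In Section 3 we show that generically all load-flow solutions, including those of low voltage, attract locally under one common schedule. Section 4 discusses the limits of these results.

## 2. CONVERGENT SCHEDULES FOR ALMOST LINEAR EQUATIONS

Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$ and $A=M-N$, where $M$ is block-diagonal and nonsingular. Let $F$ be block-diagonal, and put $G(x)=M^{-1}(Nx+F(x))$. The asynchronous block iteration for $Ax=F(x)$ is

$$x_i(k+1)=G_i\big(x_1(d^i_1(k)),\dots,x_m(d^i_m(k))\big).\tag{1}$$

**Assumption 1 (Bounded delays).** There is a $d$ such that $\max(0,k-d)\le d^i_j(k)\le k$ for all $i,j,k$.

**Assumption 2 (Smoothness).** $F$ is continuously differentiable near the solutions considered.

A choice of the integers $d^i_j(k)$ is called a *schedule*.

**Comment 1.** This is the delay model of Bhaya, Kaszkurewicz, and Mota. It lets a processor read old values of its own block, and does not require $d^i_j(k)$ to increase with $k$. We use both freedoms.

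At a solution $x^*$, with $B=G'(x^*)$, the linearization of (1) is

$$x_i(k+1)=\sum_j B_{ij}\,x_j(d^i_j(k)).\tag{2}$$

A *round* is a schedule of finitely many steps $T\ge1$. Restarting it repeatedly from its last iterate gives a *periodic schedule*, with $d=T-1$. The matrix $P$ of the map $x(0)\mapsto x(T)$ in (2) is the *monodromy* of the round. It is the derivative at $x^*$ of the corresponding map for (1), so $\rho(P)<1$ makes $x^*$ locally exponentially stable. Running rounds in succession multiplies their monodromies.

A *system* is a finite-dimensional real space $E=E_1\oplus\dots\oplus E_m$ with a linear map $B=(B_{ij})$. Some $E_i$ may be zero. A *subsystem* is a $B$-invariant subspace of the form $W_1\oplus\dots\oplus W_m$ with $W_i\subset E_i$. A nonzero system with no nontrivial subsystem is *irreducible*. The *factors* of a system are the successive quotients of a maximal chain of subsystems. Two systems are *similar* if they are related by a block-diagonal similarity.

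A *path* of length $k$ is any index sequence $p=(i_0,\dots,i_k)$. It starts at $i_0$, ends at $e(p)=i_k$, and is *closed* if these agree. Put $B_p=B_{i_0i_1}\cdots B_{i_{k-1}i_k}$, with $B_p=I$ if $k=0$, and

$$\rho_1(B)=\lim_{k\to\infty}\Big(\sum_{|p|=k}\|B_p\|\Big)^{1/k}\ \ge\ \rho(B).$$

We call a system

- *monotone* if $BK\subset K$ for some nonzero closed convex pointed cone $K=K_1\times\dots\times K_m$;
- *unbranched* if there is a nonzero linear functional $\phi$ on some $E_i$ such that, for each $k$, at most one path of length $k$ from $i$ has $\phi B_p\ne0$;
- *integral* if, for every closed path $p$, all eigenvalues of $B_p$ are algebraic integers.

An irreducible system is *rigid* if it is monotone or unbranched, and *flexible* otherwise.

We next describe what a round can compute. For a finite set $\mathcal P$ of paths from $i$, and sets or vectors $X_j$ in $E_j$, define the Minkowski sum

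$$\mathcal P[X]=\sum_{p\in\mathcal P}B_pX_{e(p)}.$$

A *cut* at $i$ is a finite set of paths containing exactly one initial segment of each infinite path from $i$. The set $\Pi_k$ of all paths of length $k$ from $i$ is a cut; we suppress $i$ from the notation. Appending a cut to each path of a cut gives another cut. Unrolling (2) shows that $x_i(k)=\mathcal C[x(0)]$ for a cut $\mathcal C$ that depends only on the schedule.

Conversely, let $\mathcal C_i\neq\Pi_0$ be a cut at $i$, for each $i$. List the proper initial segments of positive length of their members, longest first, and allot one step to each. In the step for $p$, processor $e(p)$ reads from each processor $j$ the value computed for the path $pj$, or $x_j(0)$ if $pj$ lies in the cut. The other processors read $x(0)$. In a final step, every processor $i$ treats the path $(i)$ in the same way. This round satisfies

$$x_i(T)=\mathcal C_i[x(0)]\qquad\text{for all $i$ and all systems.}\tag{3}$$

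Now let $(E^a,B^a)$, $a=1,\dots,r$, be flexible, nonintegral systems, each with $\rho_1>1$ and without the eigenvalue 1. Regard $\operatorname{End}(E^a)$ as a system whose components are the block rows, with $B^a$ acting on the left. It is a direct sum of copies of $E^a$. Let $\mathcal A$ be the subsystem of $\bigoplus_a\operatorname{End}(E^a)$ generated by $(I,\dots,I)$. Applying Theorem B1 to $\mathcal A$ and using (3), we find that

$$\text{the tuples }(P^1,\dots,P^r)\text{ of monodromies of a common round are dense in }\mathcal A.\tag{4}$$

In particular, they approach zero. This leads to the main result.

**Theorem 2.1.** *Let $B$ be a system none of whose flexible factors is integral. The following are equivalent:*

(a) *for some schedule, (2) converges to zero for every $x(0)$;*

(b) *some round has $\rho(P)<1$;*

(c) *1 is not an eigenvalue of $B$, and every rigid factor of $B$ has spectral radius less than 1.*

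*The implications* (b) ⇒ (a) ⇒ (c) *hold for every system.*

*Proof.* Clearly (b) implies (a). A fixed vector of $B$ is fixed under every schedule, and convergence passes to subsystems and quotients. Hence (a) implies (c), by Lemma A2.

Assume (c). Monodromies preserve all subsystems, so it suffices to find a round that contracts every factor. On each factor use the maximum of the block norms of Lemma A1. If the factor has $\rho_1\le1$, then every monodromy on it has norm at most $\rho_1$. The factors with $\rho_1\ge1$ are flexible, by (c) and Lemma A2.

Consider a factor with $\rho_1=1$, and write $B$ for its map. Since $\rho(B)\le1$ and 1 is not an eigenvalue, $Q=((I+B)/2)^h$ has norm less than $1/2$ for some $h$. Let $X_j$ consist of the $j$th block rows of $I,B,\dots,B^h$. The $i$th block row of $B^kQ$ has norm less than $1/2$ and lies in $\Pi_k[\operatorname{conv}X]$. By Lemmas A1 and A3, it is within $O(\theta^k)$ of a point of $\Pi_k[X]$, where $\theta<1$. That point has the form $\mathcal C[I]$ for a cut $\mathcal C$. For large $k$, (3) therefore gives a round whose monodromy on this factor has norm less than 1.

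Run these rounds in succession, one for each factor with $\rho_1=1$. Follow them by a round from (4) that is sufficiently small on all factors with $\rho_1>1$. The combined round contracts every factor. ∎

For blocks of size one, the hypotheses can be read from the graph of $B$.

**Corollary 2.2.** *Let $B$ be a real irreducible matrix, with blocks of size one, whose graph is not a single cycle and for which $I-B$ is nonsingular. If some closed path has a negative product, and some closed path has a product that is not an algebraic integer, then (2) converges for some periodic schedule.*

*Proof.* The negative product excludes an invariant product of half-lines. Some vertex has two outgoing edges and can be reached from every vertex, so $B$ is not unbranched. Apply Theorem 2.1. ∎

**Comment 2.** Consider the star iteration

$$x_1\leftarrow x_2+x_3,\qquad x_2\leftarrow\tfrac52x_1,\qquad x_3\leftarrow-x_1.$$

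Its eigenvalues are $0$ and $\pm\sqrt{3/2}$, so no real relaxation factor makes the synchronous method converge. Perform five synchronous steps. Then let processor 1 read $x_2(1)=\frac52x_1(0)$ and $x_3(5)=-\frac94x_1(0)$, while the others read $x_1(4)$. This round has $\rho(P)=1/4$.

**Comment 3.** The arithmetic hypothesis cannot be dropped. Let $B$ be the $3\times3$ matrix with zero diagonal and all other entries $-t$, where $t>1$. By Corollary 2.2, a convergent schedule exists whenever $t$ is not an algebraic integer, for example when $t=2.001$. If $t$ is an integer, (c) still holds. But from $x(0)=(1,1,1)$, every component remains congruent to 1 modulo $2t+1$ under every schedule.

We now return to the nonlinear iteration.

**Theorem 2.3.** *Let $x^1,\dots,x^r$ be solutions of $Ax=F(x)$, with Jacobians $B^a=G'(x^a)$.*

(i) *If each $B^a$ satisfies the hypothesis and condition* (c) *of Theorem 2.1, then one periodic schedule makes all the $x^a$ locally exponentially stable.*

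(ii) *Suppose the $B^a$ are flexible, nonintegral and pairwise nonsimilar, each with $\rho_1>1$ and without the eigenvalue 1. Then, for any real $t_1,\dots,t_r$ and any $\varepsilon>0$, some round has $\|P^a-t_aI\|<\varepsilon$ for all $a$. In particular, any prescribed subset of these solutions can be made attracting, and the others repelling.*

*Proof.* For (i), apply Theorem 2.1 to $B^1\oplus\dots\oplus B^r$.

For (ii), a submodule of a semisimple module is the sum of its intersections with the isotypic components. Hence $\mathcal A$ contains $(t_1I,\dots,t_rI)$, and (4) applies. For the last assertion take $t_a\in\{0,3\}$ and $\varepsilon=1$. ∎

## 3. EXAMPLE: THE LOAD-FLOW EQUATION

With bus voltages $v\in(\mathbb C\setminus\{0\})^n$, power injections $s\in\mathbb C^n$ and a constant current $i_c\in\mathbb C^n$, the load-flow equation is

$$Yv=\bar s/\bar v+i_c.\tag{5}$$

Products and quotients of vectors are taken componentwise. We use the block Jacobi splitting, in which $M$ consists of the diagonal blocks $M_i$ of $Y$.

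**Assumption 3 (Network and partition).** The complex matrix $Y$ has a symmetric zero pattern, a connected graph and nonzero diagonal entries. There are $m\ge2$ blocks, and each $M_i$ is nonsingular.

Put $c=\bar s/\bar v^2$ and $C=\operatorname{diag}(c)$. The Jacobian at a solution is the real-linear system

$$B_{ij}x=-M_i^{-1}Y_{ij}x\quad(i\ne j),\qquad B_{ii}x=-M_i^{-1}C_i\bar x.\tag{6}$$

We claim that (6) is flexible and nonintegral for almost every $c$. For almost every $c$, all $B_{ii}$ are invertible, and Lemmas C1 and C2 show that the system is irreducible and not monotone. Let $\phi\neq0$ be a functional on $E_i$, and let $j\ne i$. Since $E_j$ generates the system, some path $p$ from $i$ to $j$ has $\phi B_p\ne0$. Also $\phi B_{ii}^{|p|}\neq0$, so the system is not unbranched. Finally, the real determinant of $B_{11}$ has modulus $|\det C_1|^2/|\det M_1|^2$, which is transcendental for almost every $c$. This proves the claim.

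To pass from $c$ to $s$, write (5) as $\bar s=\bar v\,(Yv-i_c)$. The derivative of the right side is

$$x\mapsto\bar v\,(Yx+C\bar x)=\bar v\,M(I-B)x.$$

By Sard's theorem, for almost every $s$ the map $I-B$ is invertible at every solution. The solutions are then isolated. They are finite in number, since they form a semialgebraic set.

At such a solution $Yv-C\bar v=i_c$. The map $x\mapsto Yx-C\bar x$ is invertible, as one sees by replacing $x$ with $\sqrt{-1}\,x$ in $Yx+C\bar x$. Thus $v$, and with it $\bar s=c\bar v^2$, is a smooth function of $c$ on the open set where this map is invertible. The null set of exceptional $c$ therefore produces only a null set of $s$.

Lastly,

$$\prod_i|\det B_{ii}|=|\det M|^{-2}\prod_k|s_k|^2|v_k|^{-4}$$

is invariant under similarity. Theorem 2.3 now gives the following.

**Theorem 3.1.** *Fix $Y$, a partition satisfying Assumption 3, and $i_c$. For Lebesgue-almost every $s\in\mathbb C^n$:*

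(i) *equation (5) has finitely many solutions, and there is one periodic schedule under which all of them are locally exponentially stable for the asynchronous block Jacobi iteration;*

(ii) *given solutions with $\rho(B)>1$ and pairwise different values of $\prod_k|v_k|$, a periodic schedule can make any prescribed subset of them attracting and the rest of them repelling.*

**Comment 4.** The exceptional null set is needed. In a direct-current network, $Y$ is a real nonsingular $M$-matrix and $s\le0$. On real voltages the Jacobian is then a nonnegative matrix. Its Perron vector $u$ satisfies $Pu\ge\rho(B)u$ for every round if $\rho(B)>1$, so such a solution is unstable under every periodic schedule.

## 4. CONCLUDING REMARKS

Convergence under all schedules is a condition on the size of the iteration matrix. Convergence under some schedule, outside the integral class, restricts the size of the rigid factors only. For generic load flow there are no rigid factors, so the bounded-delay model by itself does not single out the high-voltage solution.

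These are existence results and do not provide a practical solver. The schedules are built from the Jacobians, their periods may be very long, and the basins of attraction may be small. We have not determined how large the delays must be, or which integral flexible systems have convergent schedules. We also leave open whether Theorem 2.1 survives when messages must be read in order, or when each processor must use its own latest value.

## APPENDIX A. GROWTH OF PATH PRODUCTS

Identity (7) below is the version for block systems of the invariant body of Protasov (1997).

**Lemma A1.** *An irreducible system admits norms on the $E_i$ whose unit balls satisfy*

$$\sum_jB_{ij}U_j=\rho_1U_i.\tag{7}$$

*Consequently, for every functional $\phi$ on $E_i$,*

$$\sum_{p\in\Pi_k}\|\phi B_p\|=\rho_1^k\|\phi\|.\tag{8}$$

*If the system is not unbranched, there are $\gamma>0$ and $0<\theta<1$ such that:*

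(i) *$\|B_p\|\le\gamma(\theta\rho_1)^{|p|}$ for all $p$;*

(ii) *for each nonzero $x\in E_j$ and each $k$, at least $\theta^{-k}/\gamma$ paths of length $k$ ending at $j$ have $B_px\ne0$.*

*Proof.* The case $B=0$ is trivial. Otherwise consider families $(U_i)$ of symmetric compact convex sets, identified with their support functions. Normalize them so that the sum of these functions over fixed dual bases is 1. The normalized families form a compact convex set.

The map $(U_i)\mapsto(\sum_jB_{ij}U_j)$ does not vanish on this set, since otherwise the spans of the $U_j$ would form a nonzero subsystem on which $B=0$. Schauder's theorem gives a family satisfying (7) with some constant $\lambda>0$. Its spans form a subsystem, so each $U_i$ has interior. Iterating and taking support functions gives (8) with $\lambda$ in place of $\rho_1$. Summing over a basis shows that $\lambda=\rho_1$.

By (8), $\|B_p\|\le\rho_1^{|p|}$. Suppose that equality occurs for every length $k$, and choose a unit functional $\phi_k$ attaining it. Equality then holds for $\phi_k$ on every initial segment of that path. By (8), at most one path $q$ of each length up to $k$ has $\phi_kB_q\neq0$. For each length this is a closed condition, so a limit point of the $\phi_k$ shows that the system is unbranched. Otherwise the inequality is strict for all paths of some length, and submultiplicativity gives (i).

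The transposed system is irreducible and has the same $\rho_1$. Applying (8) to it gives norms for which $\sum_p\|B_px\|'=\rho_1^k\|x\|'$, the sum being over paths of length $k$ ending at $j$. Together with (i), this gives (ii). ∎

**Lemma A2.** *A rigid system has $\rho_1(B)=\rho(B)$. If this number is at least 1, no schedule makes (2) converge to zero for every $x(0)$.*

*Proof.* Assume $B\ne0$, and suppose first that the system is monotone. Since $K-K$ is a subsystem, $K$ has an interior point $w$. The order intervals $V_j=[-w_j,w_j]$ are neighborhoods of zero. The set $\Pi_k[V]$ lies in the order interval with endpoints $\pm(B^kw)_i$, which has radius $O(\|B^k\|)$. By (7), $\rho_1\le\rho(B)$.

The Perron–Frobenius theorem for cones gives a nonzero $u\in K$ with $Bu=\rho(B)u$. If $\rho(B)\ge1$, all iterates from $u$ stay in the closed product set $u+K$, which does not contain zero.

Suppose next that the system is unbranched, with $\|\phi\|=1$. By (8), exactly one path $p_k$ of each length has $\phi B_{p_k}\ne0$, and $\|\phi B_{p_k}\|=\rho_1^k$. The $p_k$ are the initial segments of one infinite path, so each cut at $i$ contains exactly one of them. The functional $x(0)\mapsto\phi x_i(t)$ therefore has norm $\rho_1^k$ for some $k$, with $k=t$ in the synchronous case. Both assertions follow. ∎

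**Lemma A3** (Shapley and Folkman; see Starr, 1969). *For finitely many nonempty finite subsets $X_p$ of an $n$-dimensional normed space, every point of $\sum_p\operatorname{conv}X_p$ is within $n\max_p\operatorname{diam}X_p$ of $\sum_pX_p$.*

## APPENDIX B. THE DENSITY THEOREM

Call a system *expanding* if it is a direct sum of flexible systems with $\rho_1>1$. Its subsystems and quotients are direct sums of systems similar to those summands.

**Theorem B1.** *Let $E$ be expanding, with no integral summand and without the eigenvalue 1. Let $g\in E$ lie in no proper subsystem. Then, for each $i$, the set*

$$S_i=\{\mathcal C[g]:\mathcal C\text{ is a cut at }i\}$$

*is dense in $E_i$.*

We begin with some facts about any expanding system, of dimension $n$. Let $U_i$ be the product of the unit balls of its summands. Let $R$ act on each summand as multiplication by its $\rho_1$. Then $R$ commutes with the blocks, and the sets $R^aU_i$ increase to $E_i$. Lemma A1 gives

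$$\Pi_k[U]=R^kU_i,\qquad B_pU_{e(p)}\subset\gamma\theta^kR^kU_i\quad(p\in\Pi_k).\tag{9}$$

Applying linear functionals to (9), we obtain, whenever $n\gamma\theta^k<1$:

$$\text{after any $n$ or fewer paths are deleted from $\Pi_k$, the ranges of the remaining $B_p$ span }E_i.\tag{10}$$

Choose at most $n$ paths of $\Pi_k$ whose ranges span $E_i$. By (10), the ranges of the other paths span it too. Prolonging both classes in all ways by $h$ steps multiplies their sums by $R^h$. Hence there is an $\ell$ such that, for every $i$, $\Pi_\ell$ is a disjoint union of two sets $\mathcal P$ and $\mathcal Q$ with

$$U_i\subset\mathcal P[U]\subset R^\ell U_i,\qquad U_i\subset\mathcal Q[U]\subset R^\ell U_i.\tag{11}$$

**Lemma B2.** *In an expanding system, let $X_j\subset E_j$ be finite sets with $0$ in the interior of $\operatorname{conv}X_j$. There is an $r$ such that every bounded subset of $E_i$ lies in $\mathcal C[X]+rU_i$ for some cut $\mathcal C$.*

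*Proof.* After scaling, $U_j\subset\operatorname{conv}X_j$. Say that $(a,b)$ *holds* if for each $i$ there is a cut with $R^aU_i\subset\mathcal C[X]+R^bU_i$.

By (9) and Lemma A3, applied in the norm with unit ball $R^kU_i$,

$$R^kU_i\subset\Pi_k[X]+O(\theta^k)R^kU_i.$$

Thus $(k,k-2\ell-1)$ holds for all $k$ from some $k_0$ on.

Suppose that $(a,b)$ holds with $b\ge k_0$. Let $X'_j$ be the sets $\mathcal C[X]$ realizing it, and let $X''_j$ be those realizing $(b+\ell,b-\ell-1)$. By (11),

$$R^aU_i\subset\mathcal P[X']+R^{b+\ell}U_i\subset\mathcal P[X']+\mathcal Q[X'']+R^{b-1}U_i.$$

The first two terms together have the form $\mathcal C[X]$, so $(a,b-1)$ holds. Descending from $(a,a)$, we obtain $(a,k_0)$ for every $a\ge k_0$. ∎

*Proof of Theorem B1.* Every cut at $i$ satisfies $\mathcal C[S]\subset S_i$. Call a set of paths *prefix-free* if none is an initial segment of another. A finite prefix-free set of paths from $i$ extends to a cut. For such a set,

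$$\text{if each $X_p$ has a translate in $S_{e(p)}$, then }\textstyle\sum_pB_pX_p\text{ has a translate in }S_i.\tag{12}$$

*Step 1: There is an $r$ with $S_i+rU_i=E_i$ for all $i$.*

First, a direct sum of nonmonotone irreducible systems is not monotone. Indeed, an invariant pointed product cone meets the first summand only in zero. Its image modulo that summand is therefore closed, pointed and nonzero, and induction applies.

Let $H_i$ be the closed convex hull of $S_i$, and let $K_i$ be its recession cone. Then $\sum_jB_{ij}H_j\subset H_i$, so $B_{ij}K_j\subset K_i$. The spaces $L_i=K_i\cap(-K_i)$ form a subsystem $L$. The cone $K/L$ is closed, pointed and invariant, and is therefore zero. Thus the $H_i$ are bounded modulo $L$.

If $L\ne E$, pass to an irreducible quotient of $E/L$. There the sets $H_i-H_i$ are bounded, convex and symmetric, and $\sum_jB_{ij}(H_j-H_j)\subset H_i-H_i$. Their spans form a subsystem containing $Bg-g$, which is nonzero by hypothesis. Hence these sets are neighborhoods of zero. By (7) and $\rho_1>1$ they are unbounded, a contradiction.

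So $H_i=E_i$, and some finite subset of $S_i$ has $0$ in the interior of its convex hull. Lemma B2 completes the step.

*Step 2: For every $\varepsilon>0$, the sets $(S_j-S_j)\cap\varepsilon U_j$ together generate $E$.*

The subsystem they generate decreases with $\varepsilon$, so it equals a fixed $W$ for all $\varepsilon\le\varepsilon_0$. Suppose $W\neq E$. Let $Z_j$ be the image of $(S_j-S_j)\cap3rU_j$ in $E_j/W_j$. We claim that $Z_j$ is finite.

Suppose not, and call a path $p$ ending at $j$ *rich* if $B_pZ_j$ is infinite. Fix $k$. The maps $B_p$ for the other paths of length $k$ ending at $j$ jointly take finitely many values on $Z_j$. They therefore have a common nonzero null vector. By Lemma A1(ii), applied to a summand of $E/W$, the number of rich paths of length $k$ is at least a constant times $\theta^{-k}$. Hence $q\ge\gamma_0\theta^{-k}$ of them start at the same $i$, where $\gamma_0>0$ does not depend on $k$.

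For these paths choose in turn $u_p\in(S_j-S_j)\cap3rU_j$ so that the $2^q$ subset sums of the $B_pu_p$ are distinct modulo $W_i$. This is possible because each choice has to avoid only finitely many values of $B_pu_p$ modulo $W_i$.

By (12), the set of these sums has a translate in $S_i$. Two sums at distance at most $\varepsilon_0$ would therefore be congruent modulo $W_i$, so they are all more than $\varepsilon_0$ apart. They have norm at most $3rq\|R\|^k$. Comparing volumes gives

$$2^q\le\big(1+6rq\|R\|^k/\varepsilon_0\big)^n.$$

This is false for large $k$, since $q$ grows exponentially with $k$. The claim follows.

We conclude as in the theory of Delone sets of finite type (Lagarias, 1999). By Step 1, any two points of $S_j$ are joined by a chain in $S_j$ with steps of length at most $3r$. The group $\Lambda_j\subset E_j/W_j$ generated by the image of $S_j-S_j$ is thus generated by the finite set $Z_j$. It spans $E_j/W_j$, and $B_{ij}\Lambda_j\subset\Lambda_i$.

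For a closed path $p$ at $j$, the map $B_p$ is an endomorphism of the finitely generated group $\Lambda_j$. It therefore satisfies a monic integer polynomial on $\Lambda_j$, and hence on $E_j/W_j$. So $E/W$ is integral, contrary to hypothesis.

*Step 3: There is a $\gamma_1$ such that, for every $\varepsilon>0$, every bounded subset of $E_i$ has a translate in $S_i+\gamma_1\varepsilon U_i$.*

Define $\pi^\nu_j:E^n\to E_j$ by $\pi^\nu_j(u^1,\dots,u^n)=u^\nu_j$. Let $\tilde E_i$ be the span of the maps $B_p\pi^\nu_{e(p)}$, with $p$ starting at $i$. These spaces form a subsystem $\tilde E$ of $\operatorname{Hom}(E^n,E)$, which is a direct sum of copies of $E$. Thus $\tilde E$ is expanding.

Each $\tilde E_i$ has a basis of maps $B_p\pi^\nu_{e(p)}$ whose paths are distinct and prefix-free. To see this, take $k$ as in (10) for $\tilde E$, and select the maps one at a time. By (10), until the selected maps span $\tilde E_i$, there is a further independent one whose path begins with an unused member of $\Pi_k$.

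Let $\tilde X_i$ consist of all sums of these basis vectors with coefficients $\pm\frac12$. Let $\tilde r$ be the constant of Lemma B2 for $\tilde X$. None of these choices depends on $\varepsilon$.

By Step 2, there are $u^1,\dots,u^n$ that generate $E$ and have all components $u^\nu_j$ in $(S_j-S_j)\cap\varepsilon U_j$. Evaluation at $(u^1,\dots,u^n)$ is a surjection $\psi:\tilde E\to E$. It commutes with the blocks and has norm $O(\varepsilon)$.

By (12), $\psi\tilde X_j$ has a translate in $S_j$. By (12) again, $\psi(\mathcal C[\tilde X])=\mathcal C[\psi\tilde X]$ has a translate in $S_i$ for every cut. A bounded subset of $E_i$ is the image of a bounded subset of $\tilde E_i$. By Lemma B2, it lies within $\tilde r\|\psi\|$ of one of these sets.

*Step 4: Density.*

By Step 3, there are vectors $y_j$ with $rR^\ell U_j\subset y_j+S_j+\gamma_1\varepsilon U_j$. Using Step 1 and (11),

$$E_i=\mathcal P[S+rU]\subset\mathcal P[S]+\mathcal Q[rR^\ell U]\subset\mathcal Q[y]+S_i+\gamma_1\varepsilon R^\ell U_i.$$

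Subtracting the fixed vector $\mathcal Q[y]$ gives $E_i=S_i+\gamma_1\varepsilon R^\ell U_i$ for every $\varepsilon>0$. ∎

## APPENDIX C. TWO PROPERTIES OF THE LOAD-FLOW JACOBIAN

**Lemma C1.** *Under Assumption 3, the system (6) is irreducible for almost every $c$.*

*Proof.* Assume all $c_k\neq0$. Divide each block into the connected components $\alpha$ of its own subnetwork. Complexify, using the coordinates $(x,\bar x)$. On a component $\alpha$, the diagonal block becomes $T_\alpha=X^{-1}D$, where

$$X=\begin{pmatrix}0&\bar M_\alpha\\ M_\alpha&0\end{pmatrix},\qquad D=-\operatorname{diag}(\bar C_\alpha,C_\alpha).$$

The graph of $X$ is connected, because $M_\alpha$ has a connected graph and a nonzero diagonal.

Fix $z\neq0$. We claim that, for almost every $c_\alpha$, no right or left eigenvector $x$ of $T_\alpha$ has $z^Tx=0$. A right eigenvector satisfies $Dx=\lambda Xx$ with $\lambda\ne0$, so $x$ and $Xx$ have the same support $J$.

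The conditions that $Xx$ be supported in $J$ and that $z^Tx=0$ define a proper subspace of $\mathbb C^J$. This follows from $z\neq0$ if $J$ contains all indices, and from connectedness otherwise. The entries $D_{kk}=\lambda(Xx)_k/x_k$, $k\in J$, thus depend on at most $|J|-1$ parameters. So $D$ lies in a proper algebraic set, and a nonzero polynomial in $(\bar c_\alpha,c_\alpha)$ vanishes only on a null set. Left eigenvectors reduce to the same argument, with $X^T$ and $Xz$ in place of $X$ and $z$.

Adjacent components $\alpha,\beta$ lie in different blocks. Their coupling $B_{\alpha\beta}$ is nonzero and independent of $c$. By the claim and Fubini's theorem, the following hold for almost every $c$:

1. Each $T_\beta$ has a cyclic vector, and hence finitely many eigenlines.
2. For adjacent $\alpha,\beta$ and each eigenvector $x$ of $T_\beta$, the vector $B_{\alpha\beta}x$ is nonzero and cyclic for $T_\alpha$.
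3. Different $T_\alpha$ have disjoint spectra, since scaling $c_\alpha$ by $t>0$ scales the spectrum of $T_\alpha$.

By the third property, the complexification of a subsystem splits along the components. If its part on $\beta$ is nonzero, it contains an eigenvector of $T_\beta$. By the second property, it then contains the whole space of every neighbor of $\beta$. There are at least two components and the network is connected, so a nonzero subsystem is the whole system. ∎

The last proof uses the minimal-rank method for matrix semigroups (Radjavi and Rosenthal, 2000).

**Lemma C2.** *Let the $E_i$ be nonzero complex spaces, and let each block be complex-linear or conjugate-linear. If the system is irreducible over $\mathbb R$, then it is not monotone.*

*Proof.* Suppose $K$ is an invariant cone. Let $\Sigma$ be the closure of the set of maps $tB_p$, with $t\ge0$ and $p$ closed at 1. This is a semigroup preserving $K_1$, and each of its elements has even real rank. By irreducibility, $K_1$ spans $E_1$, and so does $\Sigma x$ for every nonzero $x\in E_1$.

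Choose a nonzero $T\in\Sigma$ of least rank, with range $V$. Let $\Delta$ be the closure of the semigroup $T\Sigma|_V$. If $h\in\Delta$, then $hT\in\Sigma$, so $h$ is zero or invertible. By compactness, $|\det h|$ is bounded below on the elements of $\Delta$ of norm one. Hence

$$\{h\in\Delta:|\det h|=1\}$$

is a compact semigroup of invertible maps, and therefore a compact group.

This group preserves the nonzero pointed cone $K_1\cap V$. Averaging over it gives a fixed vector $x\neq0$. Then $V=\operatorname{span}T\Sigma x=\mathbb Rx$, so $T$ has rank one, a contradiction. ∎
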